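# Homogeneity Tests of Covariance for Gaussian Functional Data under Arbitrary Dependence: How Many Subjects Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study changes in covariance when $p$ Gaussian variables are recorded at $T$ times on $n$ independent subjects, with unknown means and unrestricted spatial and temporal dependence. A Student-type inequality for indefinite Wishart matrices gives a test and simultaneous change point intervals that are valid for every $n\ge5$, $p$ and $T$. We then study the cost of this validity for a change with $h$ homogeneous, weakly dependent measurements on each side and no restriction elsewhere. At level $\alpha$, the minimax rate for independent data involves $L=\log\{T/(h\alpha)\}$. Every valid test must replace $L$ by $L+e^{4L/(n-1)}$. Our test attains this rate apart from the effect of splitting the subjects into two groups. The critical number of subjects for retaining the independent-data rate is $4L/\log(p+L)$ in operator norm and $4L/\log L$ in Frobenius norm, and the constant 4 is sharp. The operator norm threshold assumes $h\ge n$ and $p+L=o(nh)$. The Frobenius lower bound, and an extension to general families of positive semidefinite jumps, assume polynomially large $h$.

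## 1. Introduction

In naturalistic fMRI experiments, a few subjects receive the same long stimulus, and changes in the covariance between brain regions are used to divide the recording into events. Santo and Zhong (2020) analyzed such an experiment with $n=17$ subjects, $p=268$ regions and $T=131$ scans. Dependence between scans is unknown and may itself vary during the experiment, so error control has to rest on replication over a small number of subjects.

Let $Y_{it}\in\mathbb R^p$ be the measurement on subject $i$ at time $t$, with covariance matrix $\Sigma_t$. The problem is to test

$$
H_0:\Sigma_1=\cdots=\Sigma_T\quad\text{versus}\quad H_1:\Sigma_t\ne\Sigma_{t+1}\text{ exactly for }t\in\{\tau_1<\cdots<\tau_q\},\ q\ge1, \tag{1}
$$

and to locate the $\tau_j$. Zhong, Li and Santo (2019) treated fixed $T$. Santo and Zhong (2020) allowed diverging $T$ and nonstationary dependence. Their calibration requires $n\to\infty$, trace conditions and summable decay of the lagged covariances. Two questions remain. Can the error be controlled at a fixed $n$ with no condition on the dependence? And how large must $n$ be for this protection to leave the detection rate unchanged?

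For independent observations, minimax theory is available for covariance testing (Cai and Ma, 2013) and covariance change points (Wang, Yu and Rinaldo, 2021; Moen, 2024). Recent work on dependent data imposes mixing or linear process conditions, as in Luo et al. (2026) for moment changes and Bücher and Decker (2026) for functional means. For means, a few independent groups permit inference through Student's statistic (Ibragimov and Müller, 2010), and Fan, Hall and Yao (2007) studied how many such statistics can be calibrated at once. To our knowledge, neither question has been answered for (1).

This paper makes two contributions. The first is a finite-sample procedure for Gaussian data. We normalize a covariance contrast by the eigenvalue spread of a matrix of cross-products between subjects. The worst-case quantile of this ratio depends only on the number of subjects and the level, and we find its order.

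The second is a minimax theory for changes that occur in a weakly dependent stretch of length $2h$ within an otherwise arbitrary record. Put $L=\log\{T/(h\alpha)\}$ and $\Lambda=L+e^{4L/(n-1)}$. The squared detection radii, multiplied by $nh$, have the following orders.

| Norm | Independence known | Lower bound for valid tests | Critical $n$ |
|---|---|---|---|
| Operator | $p+L$ | $p+\Lambda$ | $4L/\log(p+L)$ |
| Frobenius | $p\sqrt L+L$ | $p\sqrt\Lambda+\Lambda$ | $4L/\log L$ |

The first row assumes $h\ge n$ and radii tending to zero. The second assumes $h\ge C(np\Lambda)^3$. Our upper bounds match for fixed $p$. For general $p$ they lose the subjects used to estimate the direction of the change, which does not affect the constant in the critical $n$.

The new term comes from a latent factor that happens to be small in every subject. Such a factor looks like a loss of variance and leaves no detectable dependence. Dependence has been used to imitate a change in mean by Liu, Gao and Samworth (2021), and the invisibility of weak factors is familiar from Onatski, Moreira and Hallin (2013).

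Section 2 gives the model, Section 3 the test, Section 4 the detection limits and Section 5 the identification procedure. All proofs are in the supplementary material that follows.

## 2. Data model and basic setting

We use the factor model of Santo and Zhong (2020),

$$
Y_{it}=\mu_t+\Gamma_tZ_i\qquad(i=1,\dots,n;\ t=1,\dots,T), \tag{2}
$$

where the $Z_i$ are independent standard normal vectors and $\mu_t,\Gamma_t$ are arbitrary. Thus $\Sigma_t=\Gamma_t\Gamma_t^\top$. Put $\nu=n-1$. Orthonormal contrasts between subjects give trajectories $X_1,\dots,X_\nu$ that follow (2) with $\mu_t=0$. A test is *valid* if its rejection probability is at most $\alpha$ under every law (2) satisfying $H_0$. Throughout, $0<\alpha\le1/4$.

Let $\mathbb S_p$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The *spread* $\operatorname{sp}(A)$ is the largest eigenvalue minus the smallest. The letters $c,C$ denote positive absolute constants that may vary. Define

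$$
\Lambda_d(x)=x+e^{4x/d},\qquad r_{\rm op}(x)=p+x,\qquad r_{\rm F}(x)=p\sqrt x+x .
$$

Statements about $\|\cdot\|$ and $r$ without subscripts apply to both the operator and Frobenius norms.

Divide time into consecutive blocks of length $b$. A *window* $J$ consists of three consecutive complete blocks. Let $a_{Jt}$ equal $1/b$ on its first block, $-1/b$ on its third, and zero elsewhere. Put

$$
\Delta_J=\sum_ta_{Jt}\Sigma_t,\qquad B_J=\big\|\operatorname{cov}\{(Y_{1t})_{t\in J}\}\big\|_{\rm op}.
$$

The quantity $B_J$ measures local noise and dependence. It equals $\max_{t\in J}\|\Sigma_t\|_{\rm op}$ under temporal independence. Our procedure does not use it.

## 3. Homogeneity tests of covariance matrices

Let $M=\sum_j\lambda_jz_jz_j^\top$, where $\lambda$ is a finite real sequence and the $z_j$ are independent $N(0,I_d)$ vectors. Define

$$
\kappa_d(\alpha)=\inf\Big\{x\ge0:\ \sup_\lambda\Pr\Big(\big|\operatorname{tr}M-d\textstyle\sum_j\lambda_j\big|>x\operatorname{sp}(M)\Big)\le\alpha\Big\}.
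$$

Each probability is right-continuous in $x$, so a finite infimum is attained. This critical value plays the role of Student's quantile.

**Theorem 1.** *For every $d\ge3$,*

$$
c\{\log(1/\alpha)+\alpha^{-4/d}\}\le\kappa_d(\alpha)^2\le C\{\log(1/\alpha)+\alpha^{-4/d}\}.
$$

The two terms add. A bound by their product would not give the thresholds of Section 4.

To construct the test, reserve $X_1,\dots,X_k$ as a pilot sample, leaving $d=\nu-k\ge3$ trajectories. For each window choose $U_J\in\mathbb S_p$ with $\|U_J\|_{\rm F}\le1$, using only the pilot sample and possibly external randomization. This use of sample splitting follows Cox (1975) and Kim and Ramdas (2024). With

$$
\hat\Delta_J=k^{-1}\sum_{i\le k}\sum_ta_{Jt}X_{it}X_{it}^\top,
$$

the *Frobenius choice* is $U_J=\hat\Delta_J/\|\hat\Delta_J\|_{\rm F}$, with $0/0=0$. The *operator choice* is $U_J=vv^\top$, where $v$ is a unit eigenvector for an eigenvalue of $\hat\Delta_J$ of largest modulus. Fixed directions allow $k=0$.

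Form the $d\times d$ matrix

$$
M_J=\Big(\sum_ta_{Jt}X_{it}^\top U_JX_{jt}\Big)_{k<i,j\le\nu}.
$$

Fix a family of windows with positive weights satisfying $\sum_Jw_J\le1$. We *flag* $J$ if

$$
|\operatorname{tr}M_J|>\kappa_d(\alpha w_J)\operatorname{sp}(M_J), \tag{3}
$$

and reject $H_0$ if some window is flagged. For a single block length take $w_J=b/T$. The *multiscale family* uses $b=1,2,4,\dots$ with $w_J=b/\{2T\log_2^2(2T/b)\}$.

**Theorem 2.** *Under every law (2), with probability at least $1-\alpha$,*

$$
|\operatorname{tr}M_J-d\langle U_J,\Delta_J\rangle|\le\kappa_d(\alpha w_J)\operatorname{sp}(M_J)\quad\text{for all }J.
$$

*In particular, the test is valid.*

The power at a window depends only on the law of the data in that window.

**Theorem 3.** *Let $1\le k\le\min(\nu/2,\nu-3)$, $b\ge n/4$ and $y\ge1$. Put $L_J=\log\{1/(\alpha w_J)\}$ and use the choice of $U_J$ corresponding to the norm. Then $J$ is flagged with probability at least $1-e^{-y}$ if*

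$$
\|\Delta_J\|^2>Cy^2B_J^2\,\frac{r\{\Lambda_d(L_J)\}}{kb}. \tag{4}
$$

We have not tabulated $\kappa_d$. The proof of Theorem 1 yields a computable upper bound, but its constant is very conservative.

## 4. Detection limits and the number of subjects

Let $n\ge4$, $T\ge2h$ and $L=\log\{T/(h\alpha)\}$. Let $\mathcal A(\rho)$ contain the laws (2) for which some $\tau\in[h,T-h]$ satisfies three conditions:

- $\Sigma_t$ is constant on $(\tau-h,\tau]$ and on $(\tau,\tau+h]$;
- $\|\Sigma_\tau-\Sigma_{\tau+1}\|\ge\rho$;
- the covariance matrix of $(Y_{1t})_{\tau-h<t\le\tau+h}$ has operator norm at most one.

Nothing is assumed outside this stretch, and our lower bounds use that freedom.

Let $\rho^*$ be the infimum of the $\rho$ for which a valid test has power at least $3/4$ throughout $\mathcal A(\rho)$. Define the benchmark $\rho^\circ$ in the same way, with both hypotheses restricted to temporally independent laws with $\|\Sigma_t\|_{\rm op}\le1$.

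**Theorem 4.** *Write $\Lambda=\Lambda_\nu(L)$.*

*(a) We have*

$$
(\rho^*_{\rm op})^2\ge c\min\Big\{1,\frac{p+\Lambda}{\nu h}\Big\},
\qquad\text{and}\qquad
(\rho^*_{\rm F})^2\ge c\,\frac{p\sqrt\Lambda+\Lambda}{\nu h}\ \text{ if }h\ge C(\nu p\Lambda)^3 .
$$

*(b) Let $h\ge n$. For both norms and every $1\le k\le\min(\nu/2,\nu-3)$,*

$$
(\rho^*)^2\le C\,\frac{r\{\Lambda_{\nu-k}(L)\}}{kh}.
$$

*Also $(\rho^*)^2\le C_p\Lambda/(\nu h)$, where $C_p$ depends only on $p$.*

*(c) We have $(\rho^\circ)^2\asymp r(L)/(\nu h)$, provided $p+L\le\nu h$ for the operator norm and $h\ge C(\nu pL)^3$ for the Frobenius norm.*

For fixed $p$, $h\ge n$ and $\Lambda\le\nu h$, the squared minimax radius is therefore of order

$$
\frac1{nh}\Big\{\log\frac{T}{h\alpha}+\Big(\frac{T}{h\alpha}\Big)^{4/(n-1)}\Big\}.
$$

For fixed $n$ and growing $p$, taking $k=1$ leaves a gap of one subject, between the exponents $4/(n-2)$ and $4/(n-1)$. We do not close this gap. It does not affect the constant in the following threshold.

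**Corollary 1.** *Consider a sequence of problems with $L\to\infty$ and $h\ge n\ge5$. For the operator norm, assume $p+L=o(\nu h)$ and put $n^*=4L/\log(p+L)$. For the Frobenius norm, assume $h\ge C(\nu p\Lambda)^3$ and put $n^*=4L/\log L$. Fix $\varepsilon\in(0,1)$.*

*(a) If $n\le(1-\varepsilon)n^*$, then $\rho^*/\rho^\circ\to\infty$.*

*(b) If $n\ge(1+\varepsilon)n^*+2$, then $\rho^*/\rho^\circ$ is bounded, and test (3) attains the benchmark rate.*

For example, if $p\ge\{T/(h\alpha)\}^a$ for some $a>0$, then $n^*\le4/a$ in operator norm, so a bounded number of subjects suffices. The Frobenius threshold does not depend on $p$.

The replacement of $L$ by $\Lambda$ is not tied to these two norms. Let $G$ be standard Gaussian in the Euclidean space $\mathbb S_p$. Call $\Theta\subset\mathbb S_p$ *$x$-detectable* if some test $\phi$ satisfies

$$
E\phi(G)\le e^{-x},\qquad E\phi(\theta+G)\ge1/100\quad\text{for all }\theta\in\Theta.
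$$

This is an ordinary Gaussian shift problem. For $\mathcal D\subset\mathbb S_p$, let $\mathcal B(\mathcal D)$ contain the laws (2) that are temporally independent on some stretch $(\tau-h,\tau+h]$, with covariance $I$ on its first half and $I-\Delta$ on its second, for some $\Delta\in\mathcal D$.

**Theorem 5.** *Let $\Theta$ be any nonempty set of positive semidefinite matrices with traces at most $R$, and let $h\ge C\nu^3(p+R^2)^3$.*

*(a) If $\Theta$ is not $c\Lambda_\nu(L)$-detectable, no valid test has power at least $3/4$ throughout*

$$
\mathcal B\big(\{s\theta/\sqrt{\nu h}:\theta\in\Theta,\ 1/2\le s\le1\}\big).
$$

*(b) Let $k$ be as in Theorem 4(b). If $\Theta$ is $C\Lambda_{\nu-k}(L)$-detectable, test (3) with suitable directions has power at least $3/4$ throughout $\mathcal B(\{5\theta/\sqrt{kh}:\theta\in\Theta\})$.*

Thus Gaussian shift bounds for sparse, banded or low-rank families of such jumps transfer to (1) when evaluated at the smaller significance level.

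## 5. Change point identification

Use the multiscale family. Select a shortest flagged window, discard all flagged windows that meet it, and repeat. List the selected windows in time order as $\hat J_1,\dots,\hat J_{\hat q}$. This selection rule follows the narrowest-interval principle of Fryzlewicz (2024).

**Theorem 6.** *(a) Under every law (2), with probability at least $1-\alpha$, every selected window contains a change point, and hence $\hat q\le q$.*

*(b) Let $k$ and $U_J$ be as in Theorem 3, and let $0<\beta\le1/e$, $\tau_0=0$ and $\tau_{q+1}=T$. Suppose that for each $j$ there is a dyadic $b_j$ with*

$$
n/4\le b_j\le\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j)/5,
$$

*such that the window of block length $b_j$ whose middle block contains $\tau_j$ satisfies (4) with $y=\log(q/\beta)$. Then, with probability at least $1-\alpha-\beta$, we have $\hat q=q$, $\tau_j\in\hat J_j$ and $|\hat J_j|\le3b_j$ for all $j$.*

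## Supplementary material

We write TV, KL and $\chi^2(\cdot\|\cdot)$ for the usual divergences. The symbols $G,G',G_1,\dots$ denote independent standard Gaussian elements of the relevant Euclidean space, and $\gamma$ denotes their law.

A ball of radius $\sqrt{\epsilon m}$ in $\mathbb R^m$ has volume at most $(2\pi e\epsilon)^{m/2}$. This gives the first bound below. The second follows by rescaling from $\Pr(\chi_m^2\le m)\ge1/2$:

$$
\Pr(\chi_m^2\le\epsilon m)\le(e\epsilon)^{m/2},\qquad
\Pr(\chi_m^2\le\epsilon m)\ge\tfrac12\epsilon^{m/2}\ \text{ if }\epsilon\le1. \tag{S1}
$$

If $\omega$ is the inner product of two independent uniform unit vectors in $\mathbb R^m$, the even moments of $\sqrt m\,\omega$ are at most those of $N(0,1)$. Hence

$$
Ee^{am\omega^2}\le(1-2a)^{-1/2}\qquad(0\le a<1/2). \tag{S2}
$$

### S.1 Proof of Theorem 1

Order the weights so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, appending zeros if needed. Put $D=\operatorname{sp}(M)$ and $N_j=\lambda_j(|z_j|^2-d)$, and fix $x\ge1$. We must bound $\sum_jN_j$ in terms of $D$.

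*Step 1: a single term.* Fix $j$ with $\lambda_j\ne0$ and condition on the other vectors. The spread is a seminorm, and

$$
\operatorname{sp}(zz^\top-z'z'^\top)=|z+z'|\,|z-z'|.
$$

Any two values $z,z'$ of $z_j$ giving $D\le\epsilon d|\lambda_j|$ therefore satisfy $\min_\pm|z\pm z'|\le\sqrt{2\epsilon d}$. All such values lie in two balls of this radius.

On the shell $ld\le|z_j|^2<(l+1)d$, the event $|N_j|>yD$ implies $D\le(l+1)d|\lambda_j|/y$. The Gaussian density there is at most $(2\pi)^{-d/2}e^{-ld/2}$. Consequently

$$
\Pr(|N_j|>yD)\le2(2e/y)^{d/2}\sum_{l\ge0}\{(l+1)e^{-l}\}^{d/2}\le6(2e/y)^{d/2}.
$$

Outside an event of probability $120e^{-x}$, it follows that

$$
\sum_{j\le20}|N_j|\le Ce^{2x/d}D. \tag{S3}
$$

*Step 2: lower bounds for the spread.* Split $z_j=(z_j',z_j'')$ into $d_1=\lfloor d/3\rfloor\ge d/5$ and $d_2=d-d_1\ge2d/3$ coordinates. The spread is at least the operator norm of the off-diagonal block $\sum_j\lambda_jz_j'z_j''^\top$. Given the $z_j'$, the columns of this block are independent $N(0,V)$, where $V=\sum_j\lambda_j^2z_j'z_j'^\top$.

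Let $v_1\ge\cdots\ge v_{d_1}$ be the eigenvalues of $V$. In its eigenbasis, the squared row norms of the block are independent $v_l\chi^2_{d_2}$ variables. By (S1),

$$
\Pr\{D^2\le y\mid(z_j')_j\}\le\Big\{\prod_l\max(1,a_l)\Big\}^{-d_2/2},\qquad a_l=\frac{d_2v_l}{ey}.
$$

The product is at least $\sum_la_l-d_1$, and also at least $a_1$. So each of the following fails with probability at most $e^{-x}$:

$$
\operatorname{tr}V\le\frac{eD^2(d_1+e^{2x/d_2})}{d_2},\qquad v_1\le\frac{eD^2e^{2x/d_2}}{d_2}.
$$

Put $\lambda_*=|\lambda_{20}|$. Then $v_1\ge\lambda_*^2\max_{j\le20}|z_j'|^2$. By (S1), this maximum is at least $d_1e^{-1-x/(10d_1)}$ with probability at least $1-e^{-x}$. Outside an event of probability $3e^{-x}$, we obtain

$$
\sqrt{\operatorname{tr}V}\le CD\{1+d^{-1/2}e^{3x/(2d)}\},\qquad \lambda_*\le CD\,d^{-1}e^{7x/(4d)}. \tag{S4}
$$

*Step 3: the remaining terms.* Lemma 1 of Laurent and Massart (2000) concerns $\sum_i a_i(g_i^2-1)$ with $a_i\ge0$ and independent standard normal $g_i$. The sum exceeds $2|a|\sqrt x+2x\max_ia_i$ with probability at most $e^{-x}$, and is below $-2|a|\sqrt x$ with probability at most $e^{-x}$.

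Put $s^2=\sum_j\min(\lambda_j^2,\lambda_*^2)$. Apply the lemma to the positive and negative weights with $j>20$, and to $\sum_j\min(\lambda_j^2,\lambda_*^2)|z_j'|^2\le\operatorname{tr}V$. Outside an event of probability $5e^{-x}$,

$$
\Big|\sum_{j>20}N_j\Big|\le C(s\sqrt{dx}+\lambda_*x),\qquad \operatorname{tr}V\ge d_1s^2-2\lambda_*s\sqrt{d_1x}.
$$

The second inequality gives $s\sqrt{d_1}\le\sqrt{\operatorname{tr}V}+2\lambda_*\sqrt x$. With (S4),

$$
\Big|\sum_{j>20}N_j\Big|\le CD\Big\{\sqrt x+\sqrt{\frac xd}\,e^{3x/(2d)}+\frac xd\,e^{7x/(4d)}\Big\}\le CD(\sqrt x+e^{2x/d}).
$$

Add (S3) and take $x=\log(128/\alpha)$. This proves the upper bound.

*Step 4: sharpness.* With one nonzero weight, $|N_1|/D=|1-d/|z_1|^2|$. Taking $\epsilon=(3\alpha)^{2/d}$ in (S1) gives $\kappa_d(\alpha)+1\ge(3\alpha)^{-2/d}$.

With $m$ weights equal to $(2m)^{-1/2}$, the matrix $M-EM$ converges in law to $G\in\mathbb S_d$ as $m\to\infty$. Its trace is $N(0,d)$ and independent of its spread, which is at most $C\sqrt d$ with probability at least $3/4$. Thus

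$$
\alpha\ge\tfrac34\Pr\{|N(0,1)|>C\kappa_d(\alpha)\},
$$

so $\kappa_d(\alpha)\ge c\sqrt{\log(1/\alpha)}$. The two bounds together prove the claim. ∎

### S.2 Proofs of Theorems 2, 3 and 6

*Theorem 2.* Condition on $U_J$ and put $A=\sum_ta_{Jt}\Gamma_t^\top U_J\Gamma_t$. Then $M_J=ZAZ^\top$ for a standard Gaussian matrix $Z$ with $d$ rows. Diagonalizing $A$ gives the form in Theorem 1, with $\sum_j\lambda_j=\operatorname{tr}A=\langle U_J,\Delta_J\rangle$. Apply the definition of $\kappa_d$ and sum over windows. ∎

*Theorem 3.* Rescale so that $B_J=1$, and drop the index $J$. Then $\|A\|_{\rm F}\le\sqrt{2/b}$ and $\|A\|_{\rm op}\le1/b$. Conditionally on $U$,

$$
E|\operatorname{tr}M-d\langle U,\Delta\rangle|\le2\sqrt{d/b},\qquad
E\operatorname{sp}(M)\le C(\sqrt d\|A\|_{\rm F}+d\|A\|_{\rm op})\le C\sqrt{d/b}.
$$

The second bound follows from $\operatorname{sp}(M)\le2\|M-EM\|_{\rm op}$ and the Laurent–Massart inequality on a $1/4$-net of the unit sphere.

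Any seminorm of a Gaussian polynomial of degree two exceeds $Cy$ times its mean with probability at most $e^{-y}/4$ (Ledoux and Talagrand, 1991, Section 3.2). By Theorem 1, the window is therefore flagged with conditional probability at least $1-e^{-y}/2$ whenever

$$
|\langle U,\Delta\rangle|>Cy\sqrt{\Lambda_d(L_J)/(db)}. \tag{S5}
$$

Put $\mathcal E=\hat\Delta-\Delta$. The same net argument gives $E\|\mathcal E\|_{\rm op}\le C\{\sqrt{p/(kb)}+p/(kb)\}$. Since $\|\Delta\|_{\rm op}\le1$, the operator version of (4) forces $p\le kb$. It then gives $\|\mathcal E\|_{\rm op}\le\|\Delta\|_{\rm op}/4$ with probability at least $1-e^{-y}/4$. On that event, $|\langle U,\Delta\rangle|\ge\|\Delta\|_{\rm op}/2$.

For the Frobenius choice, $\operatorname{var}\langle\mathcal E,W\rangle\le4\|W\|_{\rm F}^2/(kb)$ for each fixed $W\in\mathbb S_p$. With probability at least $1-e^{-y}/2$,

$$
\|\mathcal E\|_{\rm F}\le\frac{Cyp}{\sqrt{kb}},\qquad|\langle\mathcal E,\Delta\rangle|\le\frac{Cy\|\Delta\|_{\rm F}}{\sqrt{kb}}\le\frac{\|\Delta\|_{\rm F}^2}2 .
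$$

Then $\langle U,\Delta\rangle\ge c\min\{\|\Delta\|_{\rm F},\ \|\Delta\|_{\rm F}^2\sqrt{kb}/(yp)\}$. In both cases (4) and $k\le d$ imply (S5). ∎

*Theorem 6.* On the event of Theorem 2, every flagged window has $\Delta_J\ne0$. The selected windows are disjoint, which proves (a).

For (b), Theorem 3 shows that all $q$ specified windows are flagged with probability at least $1-\beta$. The $j$th is either selected or meets a selected window that is no longer than itself. That selected window lies in $(\tau_j-5b_j,\tau_j+5b_j)$. By (a) it contains a change point, which can only be $\tau_j$. These $q$ selected windows are distinct, and (a) excludes any others. ∎

### S.3 Three lemmas

For $0\preceq\Delta\preceq I/2$, let $Q_\Delta$ be the law of independent $X_{it}\sim N(0,I-\Delta)$, $i\le\nu$, $t\le h$. A *null mixture* is a mixture of laws of $\nu$ independent, identically distributed centered Gaussian trajectories of length $h$ with every $\Sigma_t=I$.

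**Lemma 1.** *Let $P$ be a null mixture and $Q$ a mixture of the $Q_\Delta$, $\Delta\in\mathcal D$. Suppose some law $Q'$ satisfies*

$$
\operatorname{TV}(Q,Q')\le1/4,\qquad\chi^2(Q'\|P)\le e^L/100 .
$$

*Then no valid test has power at least $3/4$ throughout $\mathcal B(\mathcal D)$. If $P=Q_0$, the same holds in the benchmark problem.*

*Proof.* Give the stacked mean vector the prior $N(0,\sigma^2I)$ and let $\sigma\to\infty$. The sample mean is independent of $X$ given the covariance. Its law approaches $N(0,\sigma^2I)$ in total variation, uniformly over the bounded covariances used here. It therefore suffices to bound the power of randomized tests based on $X$ strictly below $3/4$.

Take $K=\lfloor T/(2h)\rfloor\ge\alpha e^L/4$ disjoint stretches of length $2h$. Fill their first halves, and any remaining times, with independent $N(0,I)$ vectors. Under the null, give the second halves independent laws $P$. Under the alternative, replace one uniformly chosen copy of $P$ by $Q$. These are mixtures over $H_0$ and $\mathcal B(\mathcal D)$, respectively.

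With $Q'$ in place of $Q$, the chi-square divergence between the mixtures is $\chi^2(Q'\|P)/K\le1/(25\alpha)$. By Cauchy–Schwarz, the average power is then at most $\alpha+1/5$. Restoring $Q$ adds at most $1/4$, for a total of at most $0.7$. ∎

**Lemma 2.** *Let $S$ be the sample second-moment matrix of $N$ independent $N_m(0,\Xi)$ vectors. If $N\ge Cm^3$ and $m\|\Xi-I\|_{\rm F}^2\le c$, then $\sqrt{N/2}\,(I-S)$ is within total variation $1/100$ of $\sqrt{N/2}\,(I-\Xi)+G$.*

*Proof.* For $\Xi=I$, the distance tends to zero as $N/m^3\to\infty$ (Jiang and Li, 2015; Bubeck et al., 2016). Conjugation gives the general case with noise $\Xi^{1/2}G\Xi^{1/2}$. If $\xi_a$ are the eigenvalues of $\Xi$, the KL divergence of this noise from $G$ is at most $C\sum_{a,b}(\xi_a\xi_b-1)^2\le Cm\|\Xi-I\|_{\rm F}^2$. ∎

For $z\in\mathbb R^\nu\setminus\{0\}$, let $E_z$ be $|z|^2I/\nu-zz^\top$ scaled to unit Frobenius norm. It has trace zero. The next lemma shows that a random direction $E_z$ can conceal an amount of information proportional to $\nu$.

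**Lemma 3.** *There is $c_1>0$ with the following property. Let $\nu\ge3$, and let $\mu$ be a law on $\mathbb S_p$ with $\operatorname{KL}(\mu\|\gamma)\le c_1\nu$. In a standard Gaussian element of $\{E\in\mathbb S_\nu:\operatorname{tr}E=0\}\otimes\mathbb S_p$, replace the coefficient of $E_z$ by an independent draw from $\mu$, where $z$ has an independent uniform direction. The result is within total variation $1/100$ of the standard Gaussian law.*

*Proof.* Put $\ell=d\mu/d\gamma$ and $\ell_0=\ell\,1\{\ell\le e^{a\nu}\}$, where $0<a<1/6$. We have $E_\mu(\log\ell)_-\le\operatorname{TV}(\mu,\gamma)$. The inequalities of Pinsker and Markov thus give

$$
\epsilon:=1-E_\gamma\ell_0\le(c_1+\sqrt{c_1})/a.
$$

Write $G(E_z)$ for the coefficient of $E_z$. The modified law has density $f=E\{\ell(G(E_z))\mid G\}$. Define $f_0$ likewise from $\ell_0$.

For two directions with cosine $\omega$, the coefficients have correlation $\varrho=(\nu\omega^2-1)/(\nu-1)$. Gaussian hypercontractivity (Nelson, 1973) gives, for these fixed directions,

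$$
E\{\ell_0(G(E_z))\ell_0(G(E_{z'}))\}\le\|\ell_0\|_{L^{1+|\varrho|}(\gamma)}^2\le e^{2a\nu|\varrho|}\le e^{3a(\nu\omega^2+1)}.
$$

By (S2), $Ef_0^2\le e^{3a}(1-6a)^{-1/2}$. Therefore

$$
E|f-1|\le\epsilon+\{e^{3a}(1-6a)^{-1/2}-1+2\epsilon\}^{1/2}.
$$

Choose $a$ small and then $c_1$ small. ∎

### S.4 The hidden factor and the operator norm lower bound

*The terms $p$ and $L$.* This part is the usual second-moment argument. Take $P=Q_0$, and let $Q=Q'$ mix $Q_{\delta vv^\top}$ over uniform unit vectors $v\in\mathbb R^p$. For $\delta\le1/2$,

$$
1+\chi^2(Q\|P)=E(1-\delta^2\omega^2)^{-\nu h/2}\le Ee^{\nu h\delta^2\omega^2}.
$$

If $\nu h\delta^2\le p/100$, use (S2) and $e^L\ge8$. If $\nu h\delta^2\le L/100$, use $e^{L/100}-1\le e^L/100$. In either case Lemma 1 applies. Both $(\rho^*_{\rm op})^2$ and $(\rho^\circ_{\rm op})^2$ are thus at least $c\min\{1,(p+L)/(\nu h)\}$.

*The exponential term.* It remains to consider

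$$
e^{4L/\nu}>C_0L, \tag{S6}
$$

where $C_0$ is a large absolute constant. This implies $L\ge\nu$. Put $u=(200e^{-L})^{2/\nu}$. Since $200^{4/\nu}\le1200$, a sufficiently large $C_0$ gives

$$
\nu u^2\le1/4,\qquad\Lambda u^2\le2400. \tag{S7}
$$

Let $\Delta\succeq0$ have trace at most $1/2$. Draw independent vectors $w_t$ by choosing a unit eigenvector of $\Delta$ with probability proportional to its eigenvalue, and multiplying it by $\sqrt{\operatorname{tr}\Delta}$ and a fair sign. Then $Ew_tw_t^\top=\Delta$. With independent standard normal $z\in\mathbb R^\nu$ and $\epsilon_{it}\in\mathbb R^p$, set

$$
X_{it}=z_iw_t+(I-w_tw_t^\top)^{1/2}\epsilon_{it}. \tag{S8}
$$

Given the $w_t$, the subjects are independent, identically distributed and Gaussian, with $\Sigma_t=I$. Hence the law $P$ of (S8) is a null mixture, also when $\Delta$ is random.

Let $Q'$ be the law of (S8) conditional on $|z|^2\le\nu u$. By (S1), this event has probability at least $100e^{-L}$. Consequently

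$$
\chi^2(Q'\|P)\le e^L/100. \tag{S9}
$$

Now take $\Delta=\delta e_1e_1^\top$, with $e_1$ the first coordinate vector, and $Q=Q_\Delta$. Given $z$, each time point of (S8) is a symmetric mixture of two shifts of its law under $Q$. For independent conditioned copies $z,z'$,

$$
1+\chi^2(Q'\|Q)=E\cosh^h\Big(\frac{\delta z^\top z'}{1-\delta}\Big)\le Ee^{2h\delta^2\nu^2u^2\omega^2}\le(1-4\nu h\delta^2u^2)^{-1/2}.
$$

The choice $\delta^2=\min\{1/4,\,1/(100\nu hu^2)\}$ gives $\operatorname{TV}(Q,Q')\le1/4$. Lemma 1 and (S7) prove the operator bound in Theorem 4(a). ∎

### S.5 Proof of Theorem 5

*Part (a).* Put $x=c\Lambda$. A constant test shows that nondetectability forces $x>\log100$.

Tests of level $e^{-x}$ form a convex, weak-* compact set on which each power is continuous and linear. By the minimax theorem, there is a finitely supported prior $\pi$ on $\Theta$ against which all of them have average power below $1/100$.

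Let $\ell$ be the density of $\theta+G$ relative to $\gamma$ when $\theta\sim\pi$. The test $1\{\ell>e^x\}$ has level $e^{-x}$. Conditioning the law of $\theta+G$ on $\{\ell\le e^x\}$ therefore gives a law $\tilde Q$ with

$$
\operatorname{TV}\{\tilde Q,\operatorname{law}(\theta+G)\}\le1/100,\qquad\operatorname{KL}(\tilde Q\|\gamma)\le2x. \tag{S10}
$$

*Case 1: $x\le L/10$.* For small $c$, this covers every case in which (S6) fails. Take $P=Q_0$, and let $Q$ mix $Q_\Delta$ over $\Delta=\theta/\sqrt{\nu h}$, $\theta\sim\pi$. Let $S$ be the pooled second-moment matrix and $W=\sqrt{\nu h/2}\,(I-S)$. Expanding $\log\det(I-\Delta)$ and $(I-\Delta)^{-1}$ gives, uniformly in $\theta$,

$$
\log\frac{dQ_\Delta}{dQ_0}=\frac{\langle\theta,W\rangle}{\sqrt2}-\frac{\|\theta\|_{\rm F}^2}4+O\Big(\frac{R^2(R+\|W\|_{\rm op})}{\sqrt{\nu h}}\Big).
$$

Under $Q$, Lemma 2 puts $W$ within $1/100$ of $\theta/\sqrt2+G$. So $\|W\|_{\rm op}\le C(R+\sqrt p)$ with probability at least $0.98$, and the remainder is then at most $\log2$.

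The leading terms form the log likelihood ratio for the shift $\theta/\sqrt2$. That experiment is a randomization of the one with shift $\theta$, so its mixture likelihood ratio exceeds $e^x$ with probability below $1/100$ under its alternative. Hence $Q(dQ/dP>2e^x)\le1/4$.

Let $Q'$ be $Q$ conditioned on the complementary event. Then $dQ'/dP\le3e^x\le e^L/100$, and Lemma 1 applies. This case uses only temporally independent laws.

*Case 2: (S6) holds.* Use $P$ and $Q'$ from (S8), with $\Delta=\theta/\sqrt{\nu h}$ and $\theta\sim\pi$. Put $v=|z|^2/\nu$, so that $v\le u\le1/2$ under the conditioning. Let $Q$ mix $Q_{(1-v)\Delta}$ over this law of $(v,\theta)$. By (S9) and Lemma 1, it suffices to show $\operatorname{TV}(Q,Q')\le1/4$.

*Step 1: reduction to a Gaussian shift.* Put $H=\nu(p+R^2)$ and $\eta=2\sqrt{H/h}$. Given $(z,\theta)$, the time points in (S8) are independent vectors in $\mathbb R^{\nu p}$ with covariance

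$$
\Xi=I-(I_\nu-zz^\top)\otimes\Delta.
$$

Their law is a mixture of laws $\frac12N(\mu,I+A)+\frac12N(-\mu,I+A)$, where $\mu=z\otimes w$ and $A=-I_\nu\otimes ww^\top$. These satisfy $|\mu|^2+\|A\|_{\rm F}\le2\nu\operatorname{tr}\Delta\le\eta$.

The density of such a law relative to $\gamma$ has Hermite generating function $\cosh(\mu^\top y)\exp(y^\top Ay/2)$. Its coefficient tensor of order $2j$ has norm at most $(\eta/2)^j/j!$. The corresponding Hermite component thus has $L^2(\gamma)$ norm at most $\sqrt{(2j)!}\,(\eta/2)^j/j!\le\eta^j$.

The same bounds hold for $N(0,\Xi)$, since $\|\Xi-I\|_{\rm F}\le\eta$. Let $f$ be the mixture density and $f'$ the density of $N(0,\Xi)$. Their components of order two agree, so $\|f-f'\|_2\le C\eta^2$ and $\|f'-1\|_2\le C\eta$. Splitting according to whether $f'\ge1/2$,

$$
\int(\sqrt f-\sqrt{f'})^2d\gamma\le2\|f-f'\|_2^2+\|f-f'\|_2\,\gamma(f'<1/2)^{1/2}\le C\eta^3.
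$$

Over $h$ time points, the squared Hellinger distance is at most $C(H^3/h)^{1/2}$. We may therefore replace the observations by independent $N(0,\Xi)$ vectors at a total variation cost of $1/100$.

Their second-moment matrix is sufficient, and Lemma 2 applies with $m=\nu p$ and $N=h$. At a further cost of $1/100$ for each of $Q'$ and $Q$, we may replace $Q'$ by the law of

$$
\frac{I_\nu}{\sqrt\nu}\otimes\frac{(1-v)\theta}{\sqrt2}+E_z\otimes v\sqrt{\frac{\nu-1}2}\,\theta+G, \tag{S11}
$$

and $Q$ by the same law without the middle term.

*Step 2: the middle term carries little information.* Condition on $v$. The coefficients of $I_\nu/\sqrt\nu$ and $E_z$ in (S11) are

$$
V'=(1-v)\theta/\sqrt2+G',\qquad V''=v\sqrt{(\nu-1)/2}\,\theta+G''.
$$

Let $m=2\lfloor1/(\nu u^2)\rfloor$, so that $\nu u^2/2\le1/m\le\nu u^2$. From an input $V$, generate

$$
V_l=V/\sqrt m+G_l-m^{-1}\sum_{j\le m}G_j\qquad(l=1,\dots,m).
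$$

If $V=\theta+G$, these are independent $N(\theta/\sqrt m,I)$ given $\theta$. By scaling and adding independent noise, we obtain $V'$ from $\sum_{l\le m/2}V_l$ and $V''$ from $V_m$.

Apply the same operations to $V\sim\tilde Q$, and call the result $(\tilde V',\tilde V'')$. By (S10), this pair is within $1/100$ of $(V',V'')$. The $V_l$ are now exchangeable, with joint divergence at most $2x$ from $\gamma^{\otimes m}$. The chain rule and superadditivity of KL relative to a product law give

$$
\frac m2\,E\operatorname{KL}\{\operatorname{law}(V_m\mid V_1,\dots,V_{m/2})\,\|\,\gamma\}\le2x.
$$

The operation producing $V''$ preserves $\gamma$. Convexity, data processing and (S7) therefore yield

$$
E\operatorname{KL}\{\operatorname{law}(\tilde V''\mid\tilde V')\,\|\,\gamma\}\le4x\nu u^2\le9600\,c\nu.
$$

*Step 3: concealment.* For small $c$, this conditional divergence is at most $c_1\nu$ with probability at least $0.99$. The direction of $z$ is uniform and independent of $(v,\theta)$, so Lemma 3 applies conditionally on $\tilde V'$.

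Passing to the modified pair and back costs $2/100$. Markov's inequality and Lemma 3 cost another $2/100$. Removing the middle term of (S11) thus changes its law by at most $4/100$. With Step 1, $\operatorname{TV}(Q,Q')\le7/100$. This proves (a).

*Part (b).* Use the single block length $b=\lfloor h/2\rfloor\ge h/3$. The window whose middle block contains $\tau$ lies in $(\tau-h,\tau+h]$. It has $\Delta_J=5\theta/\sqrt{kh}$ and $L_J\le L+\log3$.

By Lemma 2, $\sqrt{kb}\,\hat\Delta_J/2$ is within $2/100$ of $\frac52\sqrt{b/h}\,\theta+G$. The coefficient of $\theta$ is at least $\sqrt2$. After scaling and adding noise, we may thus work with $V=\sqrt2\,\theta+G$.

Let $\phi$ witness $x$-detectability for $x=C\Lambda_d(L)$. With $\Phi$ the normal distribution function, put

$$
F(v)=\Phi^{-1}\big[E\phi\{(v+G')/\sqrt2\}\big].
$$

This function is smooth, and it is 1-Lipschitz by the Neyman–Pearson lemma. Since $E\Phi\{F(G')\}\le e^{-x}$ and $x$ is large, $F(G')\le-\sqrt x$ with probability at least $0.99$. Since $E\Phi\{F(V)\}\ge1/100$, Gaussian concentration gives $F(V)\ge-C'$ with probability at least $0.99$, for an absolute constant $C'$.

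We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Put $V_s=V\sin s+G'\cos s$ and

$$
U=\int_0^{\pi/2}\nabla F(V_s)\cos s\,ds .
$$

Then $\|U\|_{\rm F}\le1$, and $U$ is computed without knowing $\theta$. Differentiating $F(V_s)$ gives

$$
\sqrt2\langle U,\theta\rangle=F(V)-F(G')-\int_0^{\pi/2}\langle\nabla F(V_s),G\cos s-G'\sin s\rangle\,ds.
$$

For each $s$, the two arguments of the inner product are independent. The integral therefore has $L^2$ norm at most $\pi/2$. Including the approximation error, $\langle U,\theta\rangle\ge\sqrt x/2$ with probability at least $0.95$. This implies (S5) with $y=1$, so the power is at least $0.95-1/(2e)>3/4$. ∎

### S.6 Completion of Theorem 4 and proof of Corollary 1

*Frobenius lower bounds.* Suppose $20\le x\le p^2$, and put $j=\lfloor\sqrt x\rfloor$. Let $\Theta$ consist of $\sqrt{p/12}$ times the orthogonal projections of rank $j$. Its traces are at most $R=\sqrt{px}$.

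For independent uniform $\theta,\theta'\in\Theta$, the product $\langle\theta,\theta'\rangle$ has the law of $(p/12)\|O_1\|_{\rm F}^2$. Here $O_1$ is the top $j\times j$ block of a uniform $p\times j$ orthonormal frame $O$.

Realize $O$ through the polar decomposition $Z=O(Z^\top Z)^{1/2}$ of a standard Gaussian matrix. The factors are independent, so $E(Z\mid O)=\zeta O$. Hölder's inequality gives

$$
\zeta=\frac{E\operatorname{tr}(Z^\top Z)^{1/2}}j\ge\frac{\{E\operatorname{tr}Z^\top Z\}^{3/2}}{j\,[E\operatorname{tr}\{(Z^\top Z)^2\}]^{1/2}}=\frac p{\sqrt{p+j+1}}\ge\sqrt{p/3}.
$$

By Jensen's inequality,

$$
Ee^{\langle\theta,\theta'\rangle}\le E\exp(\chi^2_{j^2}/4)=2^{j^2/2}\le e^{x/2}.
$$

The left side is the second moment of the mixture likelihood ratio. A test of level $e^{-x}$ therefore has average power at most $e^{-x/4}<1/100$. Thus $\Theta$ is not $x$-detectable, while $\|\theta\|_{\rm F}^2=pj/12\ge c\,r_{\rm F}(x)$.

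Taking $x=c\Lambda$ in Theorem 5(a) proves the bound for $\rho^*_{\rm F}$. Taking $x=L/10$ in Case 1 of its proof gives the bound for $\rho^\circ_{\rm F}$. If the chosen $x$ lies outside $[20,p^2]$, then $r_{\rm F}(x)\le Cr_{\rm op}(x)$, and the rank-one bounds of Section S.4 suffice.

*Upper bounds.* Take $b=\lfloor h/2\rfloor$ and $w_J=b/T$. The window whose middle block contains $\tau$ has $B_J\le1$, $\|\Delta_J\|\ge\rho$ and $L_J\le L+\log3$. Theorem 3 with $y=\log4$ proves the first bound in (b).

For the second, take $k=0$ and run the test along each member of an orthonormal basis of $\mathbb S_p$, at level $\alpha/p^2$. Some coordinate of $\Delta_J$ has modulus at least $\rho/p$, and (S5) applies.

For (c), take $k=\lfloor\nu/2\rfloor$ and replace the right side of (3) by $C\sqrt{dL/b}$. In the benchmark problem every $B_J\le1$, and $L\le\nu h$. The Laurent–Massart inequality therefore controls the level. The proof of Theorem 3 then applies with $L$ in place of $\Lambda_d(L_J)$, without any bound on the spread. ∎

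*Corollary 1.* Put $A=p+L$ for the operator norm and $A=L$ for the Frobenius norm, so that $e^{4L/n^*}=A\to\infty$. In (a), $\Lambda\ge A^{1/(1-\varepsilon)}$, and Theorem 4(a) and (c) give the conclusion.

In (b), take $k=\max(1,\lfloor\varepsilon\nu/4\rfloor)$. Then $k\le\nu/2$, $\nu/k\le8/\varepsilon$ and $\nu-k\ge\max(3,n^*)$. Hence $\Lambda_{\nu-k}(L)\le L+A$, and Theorem 4(b) and (c) apply. ∎
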